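# Monitoring Partially Observed Markov Chains with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henzinger, Kueffner, and Mallik monitor the fairness of an unknown partially observed Markov chain (POMC) by estimating the expected value of a function of $n$ consecutive observations. Their monitor knows a bound $\tau$ on the mixing time and stores the last $n$ observations. We study how much of this memory can be saved for worst-case functions, when $\tau$, the accuracy, and an alphabet $\Sigma$ of at least three symbols are fixed and $n$ grows. Under full observation, $O(\log n)$ bits suffice. Under partial observation, we show that $\Omega(n\log|\Sigma|)$ bits are necessary unless the monitor waits for $n^{\Omega(\tau\log|\Sigma|)}$ observations. For large $\tau$, saving a factor $n^{\eta}$ requires $n^{\eta|\Sigma|^{\Omega(\tau)}}$ observations. Both bounds use the recent optimal memory bound for learning noisy parities. Finally, for randomly constructed finite-state monitors that may wait arbitrarily long, we show that the optimal memory is $n^{1-\Theta(1/(\tau\log|\Sigma|))}$ bits, provided $\tau\log|\Sigma|$ exceeds a constant.

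## 1 Introduction

Runtime monitors can check the fairness of a deployed decision-maker without a model of it or of its environment [2,3]. Henzinger, Kueffner, and Mallik [1] developed such monitors for systems whose states are only partly visible. Their specifications are built from *atoms*. An atom of arity $n$ is a bounded function of $n$ consecutive observations, and its value is its expectation in the stationary regime. Given a bound $\tau$ on the mixing time, their monitor averages the atom over a sliding window. Its $O(n)$ space is spent on storing that window.

It is not obvious that the window is needed. The monitor does not have to evaluate the atom on any particular window; it only has to estimate a parameter of the system. Moreover, the system forgets its state in about $\tau$ steps, which may be far fewer than $n$. For fully observed chains, these facts do help: $O(\log n)$ bits suffice for every atom (Prop. 1).

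We show that partial observation changes the answer. Fix $\tau$ and an alphabet $\Sigma$ with $|\Sigma|\ge3$, and put $b=\lfloor\log_2(|\Sigma|-1)\rfloor$. The table gives the memory required by the hardest atom of arity $n$, at constant accuracy and for large $n$.

| Observations allowed | Bits of memory | Conditions | Result |
|---|---|---|---|
| $n^{\tau b/10}$ | at least $c\,n\log\lvert\Sigma\rvert$ | $c>0$ is an absolute constant | Thm. 1 |
| $n^{C}$ | at least $n^{1-\eta}$ | $d=2^{b\lfloor\tau/50\rfloor}-2\ge1$ and $C/d<\eta<1$ | Thm. 2 |
| any number | at least $n^{1-4/(\tau b)}$ | $\tau b>4$, no free clock | Thm. 3 |
| $2^{O(n)}$ | at most $n^{1-1/(17\tau\log\lvert\Sigma\rvert)}$ | randomly constructed monitor | Thm. 4 |

The monitor of [1] reaches constant accuracy within $O(n^2)$ observations. For $\tau b>20$, the first row therefore shows that its space is optimal up to a constant factor, even among monitors that are polynomially slower. The second row shows that waiting longer pays off very slowly, since $d$ is exponential in the mixing time. The last two rows locate the limit of what waiting can achieve.

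The lower bounds rest on two constructions. In the first, the chain forgets its state at hidden random times. This makes it mix quickly, while the observer experiences the forgetting as noise. In the second, the chain has a register that mixes quickly but yields a signal only after exponentially many (in $\tau$) rare events. The upper bound rests on a structural fact: the window distributions of all POMCs with mixing time $\tau$, whatever their number of states, lie almost entirely below one measure of small total mass.

All proofs are given in the appendices.

### 1.1 Related Work

The closest works are [1] and its successors [4,5], which provide monitors for POMCs. The survey [5] still uses a window of length $n$. We know of no earlier memory lower bound in terms of the arity, and of no monitor with sublinear memory for general atoms. Lower bounds for sliding-window algorithms [6] concern the value of the current window. Those for monitoring Markov decision processes [7] concern the current belief in a known model. Neither task is required of a fairness monitor.

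Inference with finite memory goes back to Hellman and Cover [8]. Raz [9] proved that learning parities takes quadratic memory or exponentially many samples. Garg, Kothari, Liu, and Raz [10] conjectured the optimal dependence on the noise, and two recent preprints [11,12] prove their conjecture. Thms. 1 and 2 use this result as a black box. Thms. 3 and 4 do not depend on it.

Mossel and Roch [13] embedded noisy parities in hidden Markov models to obtain computational hardness; see also [14,15]. Their embedding keeps a hidden counter throughout each sample. We need the mixing time to stay fixed while the dimension grows. It is also known that a quickly mixing hidden variable can stay predictable from the observations, as in [16, Thm. 4.7]. Our second construction adds a mechanism that delays all evidence about this variable.

Thm. 3 counts sign patterns of polynomials, following Warren [17] and Goldberg and Jerrum [18]. Thm. 4 draws on dominating measures from universal coding [19], on Maurey's method of approximation by sampling, and on rejection sampling from a shared list [20]. The coding bounds for hidden Markov models in [15] depend on the number of states, which is unbounded here.

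## 2 Preliminaries

### 2.1 Notation

Logarithms are binary. The distance between two distributions is their total variation distance. We write $\mathbf 1$ for the all-ones column vector.

Throughout, $\Sigma$ is a fixed finite alphabet with $|\Sigma|\ge3$, and $\tau\ge1$ is a fixed integer. Asymptotic notation refers to $n\to\infty$. From here on, its constants, and the meaning of "large $n$", may depend on all fixed parameters.

Let $b=\lfloor\log(|\Sigma|-1)\rfloor$. We identify $2^b$ symbols of $\Sigma$ with $\Gamma=\{0,1\}^b$ and call them *letters*. One further symbol, $\#$, is the *separator*.

### 2.2 Partially Observed Markov Chains

A POMC $\mathcal M$ consists of a Markov chain on a countable set $Q$, with transition matrix $M$, and a map from $Q$ to $\Sigma$ that gives the observation of each state. It is *fully observed* if this map is injective. We use the assumptions of [1].

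**Assumption 1.** The chain is irreducible, aperiodic, and positively recurrent. It starts in its stationary distribution $\pi$. For every state $q$, the distance between $M^\tau(q,\cdot)$ and $\pi$ is at most $1/4$.

Let $\mathcal P_\tau$ be the class of these POMCs. By the standard submultiplicativity bound [21, Sec. 4.5],

$$\|M^{j\tau}(q,\cdot)-\pi\|_{TV}\le 2^{-j}\qquad\text{for all } q \text{ and } j. \tag{1}$$

A *window* is a sequence of $n$ consecutive observations. An *atom* is a function $f\colon\Sigma^n\to[0,1]$, and $f(\mathcal M)$ is its expected value on a window.

### 2.3 Finite-State Monitors

One unbounded register can hold a whole window, so we measure memory in bits.

**Definition 1 (Monitor).** An *$s$-bit automaton* has at most $2^s$ states, an initial state, a real output for each state, and a distribution over successor states for each state and observation. An *$s$-bit monitor* is an $s$-bit automaton that may be drawn at random before the run, independently of the POMC.

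The transition table is not charged to the memory, just as the table of $f$ is not charged in [1]. Transitions do not depend on time, so a clock has to be part of the state.

## 3 The Memory Needed to Monitor an Atom

### 3.1 Problem Statement

A monitor is *$t$-accurate* for $f$ if, for every $\mathcal M\in\mathcal P_\tau$ and every $t'\ge t$, its output after $t'$ observations is within $0.1$ of $f(\mathcal M)$ with probability at least $0.9$. For instance, the midpoint of a $90\%$ confidence interval of radius $0.1$ has this accuracy.

**Problem 1.** Determine the least $S(n,t)$ such that every atom of arity $n$ has a $t$-accurate monitor with $S(n,t)$ bits. Determine also $S(n,\infty)=\inf_t S(n,t)$.

Take the monitor of [1], round the values of $f$, and freeze it once it is accurate. This gives $S(n,t)\le n\log|\Sigma|+O(\log n)$ for some $t=O(n^2)$; see the error bound in [5, Sec. 4.3].

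### 3.2 Role of Partial Observability

**Proposition 1.** If accuracy is required only for the fully observed members of $\mathcal P_\tau$, then every atom has an $O(n)$-accurate monitor with $O(\log n)$ bits.

The reason is that the first symbol and the transition counts of a window determine its probability. The next example describes an atom for which, under partial observation, no comparable summary exists.

**Example 1 (Subgroup fairness).** A bank's log lists the features $x\in\{0,1\}^m$ of each applicant, a few bits at a time, followed by the decision $y$. Each $a\in\mathbb F_2^m$ splits the applicants into two groups according to $a\cdot x$. In the spirit of subgroup auditing [22], an atom raises an alarm if the decisions in the window are correlated with one of these splits. The value of the atom is the long-run frequency of alarms. Thm. 1 is proved with an atom of this form.

## 4 Construction of the Hard Systems

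Our systems are perturbations of the *null source* with parameter $p$. It emits independent symbols, each being $\#$ with probability $p$ and a uniform letter otherwise. It belongs to $\mathcal P_\tau$. A *block* is the possibly empty word between two consecutive separators.

### 4.1 From Noisy Parities to Atoms

A *sample* is a pair $(x,y)\in\mathbb F_2^m\times\mathbb F_2$. For a secret $a\in\mathbb F_2^m$ and a bias $\varepsilon$, let $D_a$ be the distribution in which $x$ is uniform and, given $x$, we have $y=a\cdot x$ with probability $(1+\varepsilon)/2$. Let $D_*$ be the uniform distribution on samples.

A *learner* is a branching program. It reads independent samples in one pass, and updates its memory by arbitrary functions that may depend on time.

**Fact 1 ([12, Thm. 3.1]).** There is an absolute constant $c_0>0$ such that the following holds for all large $m$ and all $\varepsilon\in(0,1]$. If $a$ is uniform, a learner with at most $2^{0.45m}$ samples from $D_a$ and at most $c_0m^2/\varepsilon^2$ bits of memory outputs $a$ with probability less than $1/2$.

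The cited theorem allows any constant below $1/2$ in place of $0.45$. Using [11, Thm. 1.1] instead would change only the constant $1/10$ in Thm. 1 and unspecified constants.

The next lemma applies whenever samples can be read off a window and observations can be simulated from samples.

**Lemma 1.** Let $m,N,t$ depend on $n$, with $m\to\infty$, $N\ge16m$, and $m^2t\le2^{0.45m}$. Put $\varepsilon=4\sqrt{m/N}$. Suppose that POMCs $\mathcal M_a\in\mathcal P_\tau$, for $a\in\mathbb F_2^m\cup\{*\}$, satisfy the following uniformly in $a$.

* **Decoding.** There is a map, not depending on $a$, that takes a window of $\mathcal M_a$ to $N$ samples whose joint distribution is within $o(1)$ of $D_a^N$.
* **Encoding.** There are a random initial word and a randomized map from samples to nonempty words, neither depending on $a$, with the following property. Concatenate the initial word with independent encodings of independent samples from $D_a$. The first $t$ symbols are then within $o(1)$ of the first $t$ observations of $\mathcal M_a$.

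Then there is a Boolean atom of arity $n$ for which every $t$-accurate monitor has at least $c_0mN/16-O(m)$ bits. Accuracy is needed only on the $\mathcal M_a$.

### 4.2 The Forgetful Chain

Put $\rho=4^{-1/\tau}$. Fix $k\ge1$, a function $h\colon\Gamma^k\to\{0,1\}$, and a bias $0<\varepsilon\le\rho^{k+2}$.

A state of the *forgetful chain* $\mathcal F_h$ consists of the current observation and a hidden note $z$. The note is either $\bot$ or a word of at most $k$ letters. In each step, the chain draws a symbol $\sigma$ from the null source with $p=1/(k+2)$. With probability $1-\rho$ it *forgets*: it emits $\sigma$ and sets $z=\bot$. Otherwise it proceeds as follows.

1. If $\sigma=\#$, it emits $\sigma$ and sets $z$ to the empty word.
2. If $\sigma$ is a letter and $z$ is a word shorter than $k$, it emits $\sigma$ and appends it to $z$.
3. If $\sigma$ is a letter and $|z|=k$, then with probability $\varepsilon/\rho^{k+2}$ it overwrites the first bit of $\sigma$ with $h(z)$. It emits the resulting letter and sets $z=\bot$.
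4. If $\sigma$ is a letter and $z=\bot$, it emits $\sigma$ and keeps $z=\bot$.

We retain only the states reachable after a forgetting step. A block of more than $k$ letters carries a *record* $(x,y)$, where $x$ consists of its first $k$ letters and $y$ is the first bit of the next letter.

**Lemma 2.**

1. $\mathcal F_h\in\mathcal P_\tau$.
2. The observations of $\mathcal F_h$ are distributed as those of the null source, except that in each record, independently with probability $\varepsilon$, the bit $y$ is overwritten with $h(x)$.
3. If $k=\Theta(\log n)$, then with probability $1-o(1)$ a window contains at least $n/(4k)$ records together with their opening separators.

When $h$ is a parity, the records are noisy parity samples. They fill a constant fraction of the window, which gives our first result.

**Theorem 1 (The window is necessary).** There is an absolute constant $c>0$ such that, for all large $n$,

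$$S\big(n,n^{\tau b/10}\big)\ \ge\ c\,n\log|\Sigma| .$$

The bound holds for an explicit Boolean atom, even if accuracy is required only on POMCs with $O(\log n)$ states.

In particular, for every polynomial number of observations, there is a fixed alphabet on which linear memory is necessary already at mixing time $\tau=1$.

### 4.3 The Delaying Chain

The forgetful chain retains a note of length $k$ with probability $e^{-\Theta(k/\tau)}$. This limits the exponent in Thm. 1 to $O(\tau b)$. We now spread each sample over many short blocks, and prevent the monitor from obtaining incomplete samples.

Let $j=\lfloor\tau/50\rfloor$ and $d=2^{jb}-2$, and assume $d\ge1$. Identify $\Gamma^j$ with the field $\mathbb F$ of $2^{jb}$ elements. Let $\alpha$ generate its multiplicative group, which has order $d+1$. Let $\mathrm{Tr}\colon\mathbb F\to\mathbb F_2$ be the trace. Choose integers $j',\ell$ with $2j<j+j'<\ell$. Put $m=|\Gamma|^{j'}$, and identify $\Gamma^{j'}$ with $\{1,\dots,m\}$.

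For $a\in\mathbb F_2^m$ and $0<\varepsilon<1$, a state of the *delaying chain* $\mathcal D_a$ consists of the unfinished block and a hidden register $X\in\mathbb F$. Its observation is the last letter of that block, or $\#$ if the block is empty. Symbols come from the null source with $p=1/(j+1)$, with one exception. With probability $\varepsilon$, the first bit of the $(\ell+1)$-st letter of a block is overwritten with $\mathrm{Tr}(\alpha X)$.

When a block $u$ ends, the register is updated as follows. Here $g\in\mathbb F$ denotes the first $j$ letters of $u$.

| Block | Name | Update |
|---|---|---|
| $j\le\lvert u\rvert\le2j$ | shuffle | $X\leftarrow X+g$ |
| $u=gi$ with $i\in\Gamma^{j'}$ | probe of type $i$ | $X\leftarrow X+a_i\,g$ |
| $\lvert u\rvert=\ell$ | tick | $X\leftarrow\alpha X$ |
| $\lvert u\rvert>\ell$ | read-out | $X\leftarrow$ a fresh uniform element of trace $0$ |

Other blocks leave $X$ unchanged.

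Shuffles are frequent and make the chain mix. Their effect on the overwritten bit is known to the observer, so they destroy no signal. Ticks are rare, and a read-out carries a signal only if at least $d$ ticks have occurred since the previous one. By then, all coordinates of the secret have almost certainly been probed.

**Theorem 2 (Waiting pays off slowly).** Suppose $d=2^{b\lfloor\tau/50\rfloor}-2\ge1$. Fix $C>0$ and $\eta$ with $C/d<\eta<1$. For all large $n$,

$$S(n,n^C)\ \ge\ n^{1-\eta}.$$

The bound holds for an explicit Boolean atom.

The proofs of Thms. 1 and 2 use the monitor's output at a single time $t$, and they allow a free clock. They therefore also apply to register monitors whose registers occupy at most $s$ bits during the first $t$ steps.

### 4.4 Monitors without a Deadline

If $h$ ranges over all functions, a single window can identify one of $2^{n^{1-O(1/(\tau b))}}$ forgetful chains. An atom can assign arbitrary truth values to these chains. Small automata cannot realize that many assignments, however long they run.

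**Theorem 3 (Lower bound without a deadline).** If $\tau b>4$, then for all large $n$,

$$S(n,\infty)\ \ge\ n^{1-4/(\tau b)}.$$

The atom is Boolean, but it is obtained by counting and is not explicit.

All three lower bounds use only the comparison of the output with $1/2$, on systems where $f(\mathcal M)$ is close to $0$ or $1$. They thus also apply to monitors that must give a verdict on the qualitative specification $f\ge1/2$.

## 5 Construction of a Monitor with Sublinear Memory

### 5.1 A Common Envelope for All Systems

**Lemma 3.** There is a function $\nu\colon\Sigma^n\to[0,\infty)$, depending only on $n,\tau,\Sigma$, with the following two properties. Its total mass $Z$ satisfies

$$\log Z=O\big(n^{1-1/(16\tau\log|\Sigma|)}\log n\big).$$

Moreover, the window distribution $P$ of every $\mathcal M\in\mathcal P_\tau$ satisfies

$$\sum_{w\in\Sigma^n}\min\{P(w),\nu(w)\}\ge0.99 .$$

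### 5.2 The Complete Monitor

Put $\mu=\nu/Z$ and $\kappa=1/(100Z)$. Before the run, draw $H=\lceil10^8Z\rceil$ independent words $w_1,\dots,w_H$ from $\mu$, and build them into the transition table.

The monitor never stores a window. It stores an index $i$, and uses the observations to decide whether to accept $w_i$ as a substitute for one. Comparing a window with $w_i$ takes only a position counter and one flag.

**Algorithm 1.** Start with $i=1$ and repeat the following round.

1. Skip $G$ observations, where $G=O(n)$ is specified in App. C.
2. Compare the next $n$ observations with $w_i$.
3. Toss a fair coin. On heads, *reject* $w_i$ with probability $\mu(w_i)$. On tails, if the comparison succeeded, *accept* $w_i$ with probability $\kappa$.
4. If $w_i$ was accepted, add $f(w_i)$, rounded to the nearest multiple of $0.01$, to a running sum. If it was accepted or rejected, increment $i$.

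Stop after $1000$ acceptances, or when the list is exhausted. From then on, output the sum divided by $1000$.

**Theorem 4 (Upper bound without a deadline).** For all large $n$ and every atom of arity $n$, Algorithm 1 is a $2^{O(n)}$-accurate monitor with at most $n^{1-1/(17\tau\log|\Sigma|)}$ bits.

Since $b\ge\frac12\log|\Sigma|$, Thms. 3 and 4 give, for $\tau b>4$ and large $n$,

$$n^{1-8/(\tau\log|\Sigma|)}\ \le\ S(n,\infty)\ \le\ n^{1-1/(17\tau\log|\Sigma|)} .$$

## 6 Conclusion

We showed that partial observation raises the worst-case memory of monitoring an atom from logarithmic to linear, for observation budgets between $O(n)$ and $n^{\tau b/10}$. A fixed mixing time permits a polynomial saving for randomly constructed monitors that wait exponentially long. For $\tau b>4$, we determined the exponent of that saving up to an absolute constant factor.

Several questions remain open. We do not know whether a deterministic monitor can achieve the memory of Thm. 4. We also do not know whether polynomially many observations suffice for it. By Thm. 2, the degree of such a polynomial would be at least $d/(17\tau\log|\Sigma|)$. Finally, our bounds concern the hardest atoms, and it would be useful to identify the specifications that admit small monitors.

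## A Proof of Claims in Sec. 3

We first record an averaging step that is used twice.

**Lemma 4.** Consider $1000$ random values in $[0,1]$. Suppose their joint distribution is within $0.05$ of that of i.i.d. values whose mean is within $0.02$ of $f(\mathcal M)$. Round each value to the nearest multiple of $0.01$. Then their average is within $0.1$ of $f(\mathcal M)$ with probability at least $0.9$.

*Proof.* By Hoeffding's inequality, the i.i.d. average deviates from its mean by more than $0.06$ with probability at most $2e^{-7.2}<0.01$. Rounding changes the average by at most $0.005$. ∎

*Proof of Prop. 1.* The *type* of a word consists of its first symbol and the number of occurrences of each pair of consecutive symbols. It can be computed online with $O(\log n)$ bits. Let $\bar f(w)$ be the average of $f$ over all words with the type of $w$. In a fully observed chain, words of equal type have equal probability, so $\bar f(\mathcal M)=f(\mathcal M)$.

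Evaluate $\bar f$ on $1000$ windows separated by gaps of $15\tau$ steps. By (1), these windows are within $1000\cdot2^{-15}<0.05$ of independent ones. Apply Lemma 4 and freeze the output. The running sum takes $O(1)$ bits. ∎

## B Proof of Claims in Sec. 4

### B.1 Proof of Lemma 1

*The atom.* Decode the window into samples $(x_i,y_i)$, $1\le i\le N$. Let $f=1$ if

$$\max_{a'\in\mathbb F_2^m}\ \sum_{i=1}^N(-1)^{y_i+a'\cdot x_i}\ \ge\ \varepsilon N/2,$$

and let $f=0$ otherwise. We have $\varepsilon^2N/8=2m$. By Hoeffding's inequality, the condition holds with probability at most $2^me^{-2m}$ under $D_*^N$. It holds with probability at least $1-e^{-2m}$ under $D_a^N$ for $a\ne*$. Hence $f(\mathcal M_*)=o(1)$, and $f(\mathcal M_a)=1-o(1)$ for $a\neq *$.

*A test.* Take a $t$-accurate monitor with $s$ bits. Feed it the initial word and the encodings of $t$ samples, stop it after $t$ symbols, and compare its output with $1/2$. For large $n$, this distinguishes $D_*$ from each $D_a$ with error at most $0.2$. Each encoding is generated and consumed within one update. Between samples, the test keeps only the monitor's state and a counter up to $t$.

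*A learner.* To find $a_i$, replace the $i$-th coordinate of every $x$ by a fresh uniform bit. If $a_i=0$, the modified samples have distribution $D_a$. If $a_i=1$, they have distribution $D_*$. Run the test $m$ times independently and take the majority.

Doing this for each $i$ in turn recovers $a$ with probability at least $1-me^{-0.18m}>1/2$. It takes $m^2t\le2^{0.45m}$ samples and $s+O(m)$ bits. By averaging, we can fix all the learner's random choices, including the automata, without lowering its success probability for uniform $a$. Fact 1 now gives

$$s+O(m)>c_0m^2/\varepsilon^2=c_0mN/16. \qquad ∎$$

### B.2 Proof of Lemma 2

(1) The state after a forgetting step has a distribution that does not depend on the previous state. Two copies of the chain can therefore be coupled to agree from the first such step on. Their distance after $\tau$ steps is at most $\rho^\tau=1/4$. The retained states form a finite irreducible chain, and $(\#,\bot)$ has a self-loop.

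(2) Realize the stationary chain with time indexed by $\mathbb Z$. Its state is determined by the random choices since the last forgetting step. Condition on the symbols drawn from the null source. A record is overwritten exactly when the choice in rule 3 succeeds and there is no forgetting in $k+2$ particular steps: those of its opening separator and its first $k+1$ letters. This has probability $\varepsilon$. Different records use disjoint sets of steps.

(3) A given position starts a word in $\#\Gamma^{k+1}$ with probability $p(1-p)^{k+1}\ge1/(e(k+2))$. For large $n$, the number of such words in a window thus has mean at least $n/(3k)$. Two such events are mutually exclusive if the words would overlap, and independent otherwise. The variance is therefore at most the mean, and Chebyshev's inequality gives the claim. ∎

### B.3 Proof of Thm. 1

Set

$$k=\lfloor0.24\,\tau\log n\rfloor,\quad m=kb,\quad N=\lfloor n/(4k)\rfloor,\quad \varepsilon=4\sqrt{m/N},\quad t=\lceil n^{\tau b/10}\rceil .$$

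Then $\varepsilon=O(n^{-1/2}\log n)$ and $\rho^{k+2}\ge n^{-0.48}/16$, so the bias is admissible for large $n$. Also $2^{0.45m}=\Omega(n^{0.108\tau b})$, so $m^2t\le2^{0.45m}$.

Let $\mathcal M_*$ be the null source. Let $\mathcal M_a$ be the forgetful chain for $h(x)=a\cdot x$. Its note can be replaced by its length and its partial parity, which leaves at most $|\Sigma|(2k+3)=O(\log n)$ states.

To decode, take the first $N$ records whose opening separators lie in the window, with an arbitrary default if there are too few. Lemma 2 gives the decoding condition.

To encode, use as initial word the null source up to and including its first separator. For each sample $(x,y)$, draw a null block followed by a separator. If the block has more than $k$ letters, replace its record by $(x,y)$. By Lemma 2, this reproduces the observations of $\mathcal M_a$, except for a possible overwrite in the initial word. That has probability at most $\varepsilon=o(1)$.

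Lemma 1 gives a lower bound of $(1-o(1))\,c_0nb/64$ bits. Since $\log|\Sigma|\le2b$, we may take $c=c_0/129$. ∎

### B.4 Proof of Thm. 2

Fix $\gamma$ with $C/d<\gamma<\eta$. Let $m=|\Gamma|^{j'}$ be the least power of $|\Gamma|$ that is at least $3C\log n$. Choose $\ell$ so that $\theta:=(1-p)^\ell=\Theta(n^{-\gamma})$. Set

$$N=\lfloor n\theta/\log n\rfloor,\qquad \varepsilon=4\sqrt{m/N},\qquad t=\lceil n^C\rceil .$$

Then $m=\Theta(\log n)$ and $\varepsilon=o(1)$. For large $n$, we have $2j<j+j'<\ell$ and $m^2t\le2^{0.45m}$. Let $\mathcal M_a=\mathcal D_a$, and let $\mathcal M_*$ be the null source.

*Step 1: mixing.* Separators occur independently with probability $p=1/(j+1)$, whatever the initial state. Consider an interval of $5j$ steps. Its first $j+1$ steps contain a separator with probability at least $1-1/e$. The block after the first such separator is a shuffle with probability

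$$(1-p)^j\big(1-(1-p)^{j+1}\big)\ge e^{-1}(1-e^{-1}).$$

In that case it ends within the interval, because $3j+2\le5j$. The interval thus contains a complete shuffle with probability more than $1/7$. Since $\tau\ge50j$, the first $\tau$ steps contain one except with probability $(6/7)^{10}<1/4$.

Condition on separator positions that include such a shuffle. When it ends, the unfinished block is empty and $X$ is uniform, for every initial state. Hence the distributions after $\tau$ steps from any two states are within $1/4$.

The same argument shows that the state with empty block and $X=0$ is reached from everywhere in bounded expected time. This state has a self-loop and reaches every other state. Therefore $\mathcal D_a\in\mathcal P_\tau$.

*Step 2: the distribution of an epoch.* An *epoch* extends from the end of one read-out to the end of the next. The register is redrawn at each of these ends, so epochs are i.i.d.

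Consider an epoch with $r$ ticks and initial register $X_0$. During its read-out,

$$\mathrm{Tr}(\alpha X)=\mathrm{Tr}(\alpha^{r+1}X_0)+x_0+\sum_{i=1}^m a_ix_i .$$

Here $x_0$ is the sum of $\mathrm{Tr}(\alpha^{r'+1}g)$ over all shuffles, where $r'$ is the number of ticks after the block in question. Likewise, $x_i$ is this sum over the probes of type $i$. All of $x_0,\dots,x_m$ are determined by the observations, without reference to $a$.

Define the *sample of the epoch* as $(x,y)$, where $x=(x_1,\dots,x_m)$ and $y$ is $x_0$ plus the first bit of the $(\ell+1)$-st letter of the read-out.

The linear form $X\mapsto\mathrm{Tr}(\beta X)$ vanishes on the kernel of $\mathrm{Tr}$ exactly when $\beta\in\{0,1\}$. Call the epoch *live* if $d+1$ divides $r+1$. In a live epoch, $\mathrm{Tr}(\alpha^{r+1}X_0)=0$. In any other epoch, this term is a fair bit independent of the other observations. Relative to the null source, the observed epoch therefore has density

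$$1+\varepsilon(-1)^{y+a\cdot x}\ \text{ if it is live},\qquad 1\ \text{ otherwise}. \tag{2}$$

Call an epoch *useful* if it is live and contains probes of all $m$ types. This depends only on block lengths and probe types, whose distribution is the same in all our systems. Given these data, each $x_i$ in a useful epoch is a nonempty sum of independent fair bits, and different $i$ use different blocks. So $x$ is uniform. By (2), the sample of a useful epoch of $\mathcal M_a$ has distribution exactly $D_a$. This also holds for $a=*$.

*Step 3: live epochs are almost always useful.* A block is a tick with probability $p\theta$. It is a probe of a given type with probability

$$p(1-p)^{j+j'}/m\ \ge\ p/(em^2).$$

Suppose an epoch is live but has no probe of type $i$. Then, among the blocks that are ticks or probes of type $i$, the first $d$ are all ticks. Hence

$$\Pr[\text{live but not useful}]\le m\,(em^2\theta)^d=n^{-\gamma d+o(1)}=o(1/t). \tag{3}$$

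*Step 4: encoding.* For the initial word, take the null source indexed by $\mathbb Z$, and output the part of the epoch containing time $1$ that starts at time $1$. This is within $\varepsilon$ of the corresponding word of $\mathcal M_a$, since an epoch has at most one overwrite.

To encode a sample, draw a null epoch. If it is not useful, output it. Otherwise, redraw it from the null distribution conditioned on being useful and having the given sample. By (2), the result has the correct probabilities except on epochs that are live but not useful. The first $t$ symbols involve at most $t$ epochs, so by (3) the total distance is $o(1)$.

*Step 5: decoding.* Find the first separator that is preceded by $\ell+1$ letters within the window. This is the first or second end of an epoch in the window. Output the samples of the next $N$ useful epochs, with an arbitrary default if they do not fit.

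The mean length of an epoch is $O(1/\theta)$, and so is the mean time until that separator. A block of length at least $\ell$ is a tick with conditional probability $p$. An epoch thus has exactly $d$ ticks with probability $p^d(1-p)$. By (3), it is useful with probability $\Omega(1)$. The expected time to collect $N$ useful epochs is therefore $O(N/\theta)=o(n)$. By Markov's inequality, they fit with probability $1-o(1)$.

Lemma 1 now gives a lower bound of $\Omega(mN)=\Omega(n^{1-\gamma})$ bits, which exceeds $n^{1-\eta}$ for large $n$. ∎

### B.5 Proof of Thm. 3

We use the following form of Warren's theorem [17,18]: $K$ real polynomials of degree at most $\Delta$ in $v\le K$ variables take at most $(8e\Delta K/v)^v$ sign vectors in $\{-,0,+\}^K$.

*Step 1: many distinguishable systems.* Put $\beta=4/(\tau b)<1$. Let $k$ be least such that $J:=|\Gamma|^k\ge3n^{1-\beta}$. Then $J=\Theta(n^{1-\beta})$ and $k=\Theta(\log n)$. Take $\varepsilon=\rho^{k+2}=\Theta(J^{-\beta/2})$, and consider the $K=2^J$ chains $\mathcal F_h$. For large $n$, each has at most $n$ states.

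From the first $N=\lfloor n/(4k)\rfloor$ records of a window, let $\hat h(x)$ be the majority label of $x$. Use a fixed default for ties or missing records. By Lemma 2 and the Chernoff bound, with probability $1-o(1)$ every $x$ occurs at least $N/(2J)$ times. Given this, Hoeffding's inequality bounds the probability of $\hat h\ne h$ by

$$J\exp\big(-\varepsilon^2N/(4J)\big)=J\exp\big(-\Omega(n^{\beta^2}/\log n)\big)=o(1).$$

For each of the $2^K$ Boolean functions $\phi$ of $h$, define the atom $f_\phi=\phi(\hat h)$. Then $|f_\phi(\mathcal F_h)-\phi(h)|=o(1)$, uniformly in $\phi$ and $h$.

*Step 2: one automaton for each $\phi$.* Suppose that for some finite $t$, every $f_\phi$ has a $t$-accurate monitor with at most $W=\lfloor2^{J/3}\rfloor$ states. Pad all automata to the same $W$ states, with the same initial state.

Fix $\zeta<1$ with $\zeta^t\ge0.99$. Let $T$ be an independent random time with $\Pr[T=i]=(1-\zeta)\zeta^i$ for $i\ge0$. For an automaton, let $p_h$ be the probability that its output on $\mathcal F_h$ at time $T$ exceeds $1/2$.

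For the monitor of $f_\phi$, this verdict differs from $\phi(h)$ with probability at most $0.11$. Hence some single automaton has error at most $0.11$ on average over $h$. For that automaton, the Boolean vector $([p_h>1/2])_h$ differs from $\phi$ in at most $0.22K$ coordinates.

A Hamming ball of radius $0.22K$ has at most $2^{0.77K}$ elements. The automata with $W$ states must therefore produce at least $2^{0.23K}$ different vectors.

*Step 3: counting.* Treat the automaton's transition probabilities, and the indicators of its outputs exceeding $1/2$, as $v=|\Sigma|W^2+W$ real variables. Let $R_h$ be the transition matrix of the product of $\mathcal F_h$ with the automaton. It has dimension at most $nW$, and its entries are linear in the variables. With $\lambda_h$ the initial distribution of the product and $o$ its vector of output indicators,

$$p_h=(1-\zeta)\,\lambda_h(I-\zeta R_h)^{-1}o .$$

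For stochastic $R_h$, the determinant of $I-\zeta' R_h$ does not vanish on $0\le\zeta'<1$, so it is positive there. Thus $p_h-1/2$ has the sign of $(p_h-1/2)\det(I-\zeta R_h)$. By Cramer's rule, this is a polynomial of degree at most $nW$. In particular, its degree does not depend on $t$.

Since $v=O(K^{2/3})$, Warren's theorem bounds the number of vectors by $2^{O(K^{2/3}\log(nK))}=2^{o(K)}$. This contradicts Step 2. Hence $S(n,\infty)\ge J/3\ge n^{1-\beta}$. ∎

## C Proof of Claims in Sec. 5

### C.1 Proof of Lemma 3

Set

$$L=\tau\Big\lfloor\frac{\log n}{16\tau\log|\Sigma|}\Big\rfloor,\qquad \delta=2^{-L/\tau},\qquad D=|\Sigma|^{6L},\qquad r=\Big\lceil\frac n{2L}\Big\rceil .$$

Then $|\Sigma|^L\le n^{1/16}$ and $\delta=\Theta(n^{-1/(16\tau\log|\Sigma|)})$. We construct $\nu$ on words of length $2Lr$. Summing out the extra symbols preserves $Z$ and cannot decrease $\sum\min\{P,\nu\}$.

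Fix $\mathcal M\in\mathcal P_\tau$. For a word $u$, let $A_u(q,q')$ be the probability that, from state $q$, the next $|u|$ observations spell $u$ and end in state $q'$. Thus $P(w)=\pi A_w\mathbf 1$. Inequalities and minima of matrices are entrywise.

*Step 1: passing through few states.* For $u\in\Sigma^L$, put

$$K_u(q,q')=A_u(q,q')\min\{1,\ \pi(q')/M^L(q,q')\},$$

with value $0$ if $M^L(q,q')=0$. Then

$$\sum_uK_u(q,q')=\min\{M^L(q,q'),\pi(q')\}.$$

By (1), every row sum of $\sum_uK_u$ lies in $[1-\delta,1]$.

Draw states $\xi_1,\dots,\xi_D$ independently from $\pi$. For $u,v\in\Sigma^L$, define

$$U_u(q,i)=\frac{K_u(q,\xi_i)}{D\,\pi(\xi_i)},\qquad V_v(i,q')=K_v(\xi_i,q'),\qquad B_{uv}=U_uV_v .$$

The matrices $\sum_uU_u$ and $\sum_vV_v$ have row sums at most $1$.

The ratio $B_{uv}(q,q')/\pi(q')$ is an average of $D$ independent variables in $[0,1]$, with mean $(K_uK_v)(q,q')/\pi(q')$. It follows that $B_{uv}\le\mathbf 1\pi$ and

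$$\mathbb E\,\big|B_{uv}(q,q')-(K_uK_v)(q,q')\big|\le\pi(q')/\sqrt D .$$

For $z\in\Sigma^{2L}$, let $C_z=\min\{A_z,B_z\}$ and $E_z=A_z-C_z$. Since $K_uK_v\le A_{uv}$, we have

$$E_{uv}\le(A_{uv}-K_uK_v)+|K_uK_v-B_{uv}|.$$

Taking expectations, we can fix $\xi_1,\dots,\xi_D$ such that

$$\sum_z\pi E_z\mathbf 1\ \le\ 2\delta+|\Sigma|^{2L}/\sqrt D\ \le\ 3\delta . \tag{4}$$

*Step 2: isolating the errors.* Write $w=z_1\cdots z_r$ with $|z_i|=2L$, and expand each $A_{z_i}$ as $C_{z_i}+E_{z_i}$. This gives

$$P(w)=\sum_{I\subseteq\{1,\dots,r\}}P_I(w),$$

where $P_I$ uses $E$ exactly at the positions in $I$. The numbers $P_I(w)$ form a probability distribution on pairs $(I,w)$. By stationarity and (4), each position belongs to $I$ with probability at most $3\delta$. Call $I$ *small* if $|I|\le300\delta r$. By Markov's inequality,

$$\sum_{I\text{ small}}\ \sum_wP_I(w)\ge0.99 . \tag{5}$$

A product of matrices $E_z$ has row sums at most $1$. If it is followed by one matrix $C_z\le\mathbf 1\pi$, the result is at most $\mathbf 1\pi$. Let $I^+$ consist of the positions in $I$ and their immediate successors. Apply this bound to each maximal run of positions in $I$, using the row-sum bound for a run that ends at $r$. Use $C_z\le B_z$ elsewhere. We obtain

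$$P_I(w)\ \le\ \prod_{[i,i']}\pi B_{z_i}\cdots B_{z_{i'}}\mathbf 1, \tag{6}$$

where the product is over the maximal intervals of $\{1,\dots,r\}\setminus I^+$.

*Step 3: removing the dependence on the system.* Substitute $B_{uv}=U_uV_v$ in (6). The right side then depends on $\mathcal M$ only through the *table* of vectors and matrices

$$(\pi U_u)_u,\qquad(V_vU_u)_{v,u},\qquad(V_v\mathbf 1)_v .$$

The table has at most $3D^2|\Sigma|^{2L}\le3n^{7/8}$ entries, all in $[0,1]$. In each of its three parts, the total of each row, taken over all words and columns, has at most $n$ terms and is at most $1$.

Round every entry up to a multiple of $n^{-2}$. This preserves (6), and the row totals are now at most $1+1/n$. Call a table *admissible* if its entries are multiples of $n^{-2}$ in $[0,1]$ and its row totals obey this bound.

For small $I$ and an admissible table $\mathcal T$, let $\nu_{I,\mathcal T}(w)$ be the right side of (6) evaluated with $\mathcal T$. It has at most $2r$ vector and matrix factors, and it does not depend on the $z_i$ with $i\in I^+$. Therefore

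$$\sum_w\nu_{I,\mathcal T}(w)\le|\Sigma|^{4L|I|}(1+1/n)^{2r}=2^{O(\delta n)} .$$

Let $\nu$ be the sum of all the $\nu_{I,\mathcal T}$. It does not depend on $\mathcal M$. There are $2^{O(\delta n\log n)}$ small sets and $2^{O(n^{7/8}\log n)}$ admissible tables. Since $n^{7/8}=O(\delta n)$, we get $\log Z=O(\delta n\log n)$.

Finally, $\sum_{I\text{ small}}P_I(w)$ is at most both $P(w)$ and $\nu(w)$. Together with (5), this proves the lemma. ∎

### C.2 Proof of Thm. 4

Let $P$ be the window distribution of $\mathcal M\in\mathcal P_\tau$. First consider an ideal run, in which the list is infinite and the windows of different rounds are independent.

A round accepts its candidate $w$ with probability $\kappa P(w)/2$, and rejects it with probability $\mu(w)/2$. So the probability that a new candidate equals $w$ and is eventually accepted is

$$\omega(w)=\mu(w)\,\frac{\kappa P(w)}{\mu(w)+\kappa P(w)}=\frac{\kappa P(w)}{1+P(w)/(100\,\nu(w))},$$

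with $\omega(w)=0$ if $\nu(w)=0$. This expression increases with $P(w)$. Hence

$$\frac{\kappa}{1.01}\min\{P(w),\nu(w)\}\ \le\ \omega(w)\ \le\ \kappa P(w).$$

By Lemma 3, a candidate is accepted with probability between $0.98\kappa$ and $\kappa$. The accepted words are i.i.d., and their distribution is pointwise at least $\min\{P,\nu\}/1.01$. It is therefore within $0.02$ of $P$. So the mean of $f$ on an accepted word is within $0.02$ of $f(\mathcal M)$.

We compare the ideal and the actual run in three steps.

1. The expected number of candidates needed for $1000$ acceptances is at most $1000/(0.98\kappa)$. It exceeds $H$ with probability less than $0.01$.
2. The expected number of rounds per candidate is at most $\sum_{w:\mu(w)>0}\mu(w)\cdot2/\mu(w)\le2|\Sigma|^n$. Except with probability $0.01$, the first $H$ candidates take at most $T=200H|\Sigma|^n$ rounds.
3. Put $G=\tau\lceil\log(100T)\rceil=O(n)$. Rounds have a fixed length. By (1), the first $T$ actual windows are within $0.01$ of independent ones.

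Thus, except with probability $0.03$, the actual run can be coupled with the ideal one and collects $1000$ words within $T(G+n)=2^{O(n)}$ observations. Lemma 4 gives the required accuracy, and the output does not change afterwards.

The state consists of the index $i$, the position within the round, and $O(1)$ further bits. Its size is $\log H+O(\log n)$ bits. By Lemma 3, this is at most $n^{1-1/(17\tau\log|\Sigma|)}$ for large $n$. ∎
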